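\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}

\title[Searching Learning Spaces through dualization]{Searching Learning Spaces through dualization of the Partition Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines, almost exactly, the computation needed for a non-exhaustive search of the Boolean and Partition Lattice Learning Spaces. The central problem is dualization: to find a model that has not yet been pruned, or to decide that none is left. We solve it on the lattice of partitions of $n$ elements, with $N$ pruning restrictions, in time $N^{O(\log n)}$ and polynomial space. The exponent does not depend on $N$ and, under the Exponential Time Hypothesis, it is optimal up to a factor $\log\log n$. On the Boolean lattice, this improves the known bounds for monotone dualization whenever $\log N\geq\log^3 n$, and a refinement runs in time $2^{o(n)}$ whenever $N=2^{o(n)}$. As a consequence, we obtain a U-curve algorithm which, on every U-shaped cost, evaluates at most $O(n^4)$ times as many models as any correct algorithm must evaluate on that same cost.
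\end{abstract}

\maketitle

\section{Introduction}

In the framework of Marcondes, Simonis and Barrera \cite{MSB}, a hypotheses space $\mathcal H$ comes with a Learning Space $\mathbb L(\mathcal H)$, a poset of candidate models. One first selects the model with the least estimated error, and then learns a hypothesis in it. The two main Learning Spaces are the Boolean lattice of subsets of $d$ features, with $2^d$ models, and the Partition Lattice of $n$ points or parameters, with $2^{\Theta(n\log n)}$ models. Neither can be listed in problems of realistic size, so the framework depends on a search that is exact without being exhaustive.

U-curve algorithms \cite{Ris,Reis} were designed for this task. If the error is U-shaped along chains, then a few evaluations may discard every model above, or every model below, a given one. This saves evaluations, but it does not by itself save time, since the algorithm must still find a model that has survived all the prunings. Two questions are left open in \cite[Section~6.1]{MSB}. The first is how to test whether such a model exists without storing the lattice, notably in the Partition Lattice. The second is how much can be gained by choosing well the order in which models are visited.

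The first question is known elsewhere as \emph{dualization}. Let $N$ be the size of the instance, essentially the number of prunings. In the Boolean lattice, Fredman and Khachiyan \cite{FK} solved it in time $N^{o(\log N)}$. This was recently improved to $N^{O(\sqrt{\log N/\log\log N})}$ \cite{New}, which matches a lower bound of Kobayashi, Kurita and Wasa \cite{KKW} under the Exponential Time Hypothesis (ETH). Elbassioni gave quasi-polynomial algorithms for products of explicitly given lattices \cite{E09} and for distributive lattices \cite{E20}. In general lattices the problem is coNP-complete \cite{BK,DN}. The Partition Lattice is not distributive, nor even modular. For it, we know only of the special case of cut conjunctions, which is polynomial, although its analogue for binary matroids is NP-hard \cite{Cut}.

Even in the Boolean lattice, these bounds leave a gap for Model Selection, because their exponents grow with $N$. A search that evaluates $2^{d^{0.7}}$ models visits a negligible part of the lattice. Yet, for this value of $N$, the best bound above for a single test already exceeds $2^d$.

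We show that dualization in the Partition Lattice, and in each of its intervals, takes time $N^{O(\log n)}$. The exponent depends only on the number of points or parameters, and it cannot be lowered to $o(\log n/\log\log n)$ unless ETH fails. Boolean lattices are such intervals, and in the example above the time becomes $2^{O(d^{0.7}\log d)}$.

We then answer the second question for U-shaped costs. Each such cost $f$ has a \emph{border} of $\beta(f)$ models, a constant fraction of which any correct algorithm has to evaluate. Our algorithm makes at most $n^4\beta(f)$ evaluations and runs in time $(n+\beta(f))^{O(\log n)}$. Its outer loop adapts the joint generation method \cite{BI,GK,Gun}, and the lower bound adapts the border argument used in data mining \cite{Gun}. The main new ingredient is the test.

The test rests on a structural fact: if some partition survives, then one survives that can be written with $O(\log N\log n)$ bits. Short certificates for the Boolean problem, with length depending on $N$ alone, appear in \cite{EGM,New}. Ours come from a path of extremal survivors. Each survivor on the path has two parts, and at least one of them has a short description. At the point where the first part ceases to have one, the whole survivor can be recovered. Along the way we use the halving argument for domination in tournaments \cite{Erdos}, Bor\r{u}vka's merging of components, and the sampling of mixed strategies \cite{Alt}.

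Section \ref{sLS} fixes the Learning Spaces and the pruning rules. Section \ref{sTest} presents the test and its optimality. Section \ref{sU} relates the U-curve property to the border, and Section \ref{sAlg} gives the search algorithm. Section \ref{sDisc} discusses the results. All proofs are in the Appendix.

\section{Learning Spaces}
\label{sLS}

\subsection{The Partition Lattice}

Let $\Pi_n$ be the set of partitions of $V=\{1,\dots,n\}$, with $n\geq2$. A partition \emph{merges} two elements if they are in the same block, and \emph{separates} them otherwise. We write $\pi\preceq\pi'$, and say that $\pi$ is below $\pi'$, if $\pi'$ merges every pair that $\pi$ merges. Coarser partitions give smaller models, so this order is the reverse of the one in \cite{MSB}.

The join $\pi\vee\pi'$ is the finest partition above both. We identify a subset of $V$, and in particular a pair, with the partition that merges its elements and nothing else. For $S\subseteq V$, the partition $\pi^S$ is obtained by splitting each block of $\pi$ into its parts inside and outside $S$. We say that $\pi$ \emph{crosses} $S$ if $\pi^S\neq\pi$. An upper cover of $\pi$ unites two blocks, and a lower cover splits one block in two.

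Our search spaces are the intervals $\I=\{\pi\in\Pi_n:\sigma_0\preceq\pi\preceq\sigma_1\}$. Covers are always taken inside $\I$.

\subsection{Examples of Learning Spaces}

The first three examples of \cite{MSB} are all of this form.

\begin{example}[Partition of the domain]
If $V$ is the domain, the model of $\pi$ consists of the classifiers that are constant on its blocks. Here $\I=\Pi_n$.
\end{example}

\begin{example}[Shared parameters]
If $V$ indexes the weights of a linear classifier, the model of $\pi$ forces the weights in each block to be equal. An extra element of $V$ may stand for the value zero, and $\sigma_1$ may restrict sharing to prescribed groups of weights.
\end{example}

\begin{example}[Feature selection]
\label{exBool}
Let $n=2d$, let $\sigma_0$ consist of singletons, and let $\sigma_1$ consist of $d$ pairs. Feature $i$ is dropped when the $i$-th pair is merged. Then $\I$ is the Boolean lattice on $d$ features.
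\end{example}

\subsection{Pruning a Learning Space}

The state of a search is recorded in two lists of restrictions.

\begin{definition}
Two lists $A,B\subseteq\I$ are \emph{consistent} if $b\not\preceq a$ for all $a\in A$ and $b\in B$. A partition $\pi\in\I$ is \emph{free} if it is below no member of $A$ and above no member of $B$. The \emph{emptiness test} receives consistent lists, and returns a free partition or reports that there is none. Its size is $N=n+|A|+|B|$.
\end{definition}

Consistency says that no model has been discarded both for being too complex and for being too simple. Without it, the test would contain the satisfiability problem.

\section{The emptiness test}
\label{sTest}

\subsection{Emptiness test on the Partition Lattice}

The following is the main result of the paper.

\begin{theorem}
\label{tMain}
On every interval of $\Pi_n$, the emptiness test can be performed deterministically in time $N^{O(\log n)}$ and space polynomial in $N$.
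\end{theorem}

The algorithm has no recursion. It generates a list of candidates and checks whether one of them is free. We describe the list for $\I=\Pi_n$, to which the general case reduces.

Suppose that $\pi$ is free, but that merging a pair $\{s,t\}$ takes it above some $b\in B$. In a Boolean lattice, $b$ minus one element would be below $\pi$, so $b$ would reveal a part of $\pi$. In $\Pi_n$, one merge creates many new pairs, and $b$ has to be repaired first.

\begin{definition}
For $b\in B$, distinct $s,t\in V$ and $D\subseteq V$, let $c(b,D,s,t)$ be the join of
\begin{itemize}
\item the pairs merged by $b$ that lie inside $D$ or outside $D$;
\item the sets $\{s,u\}$ and $\{t,v\}$, for all $u\notin D$ and $v\in D$ merged by $b$.
\end{itemize}
We call it a \emph{repair} if $D=\{t\}$, or if $D$ is the union of $\{t\}$ with one block of a member of $A$.
\end{definition}

There are at most $n^2|B|(1+n|A|)$ repairs. Following the path $u,s,t,v$ shows that
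\begin{equation}
\label{eRepair}
b\preceq c(b,D,s,t)\vee\{s,t\}.
\end{equation}

Put $U_j=\{j+1,\dots,n\}$, $r=\lceil64\ln n\rceil$ and $\ell=1+\lfloor\log_2(|A|+1)\rfloor$. The \emph{candidates} are the partitions of the following three kinds.
\begin{itemize}
\item[(a)] A join $\kappa$ of at most $r$ repairs.
\item[(b)] A partition $\mu=(\kappa\vee U_{j-1})^K$, with $\kappa$ as in (a), $1\leq j<n$ and $|K|\leq\ell$.
\item[(c)] A partition obtained from $\mu$ and $j$ as in (b) by a vote. Let $W$ be the block of $\mu$ that contains $n$. Choose $a_1,\dots,a_r\in A$ and a set $E$ with $|E|\leq8\ell$. Take the join of the blocks of $\mu$ other than $W$, of at most $8\ell$ arbitrary pairs, and of all pairs $\{u,v\}$, with $u\in U_j$ and $v\in W\setminus E$, that are separated by fewer than $r/4$ of the $a_i$.
\end{itemize}

\begin{proposition}
\label{pCand}
Let $A,B\subseteq\Pi_n$ be consistent. If some partition is free, then some candidate is free.
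\end{proposition}

\subsection{Emptiness test on the Boolean lattice}

In the Boolean lattice, neither repairs nor votes are needed, and the bound can be sharpened.

\begin{theorem}
\label{tBool}
On the Boolean lattice with $d$ features, the emptiness test can be performed deterministically in time $N^{O(\log(2+d/\log N))}$ and polynomial space. In particular, the time is $2^{o(d)}$ whenever $N=2^{o(d)}$.
\end{theorem}

This is the classical problem of testing whether two monotone Boolean formulas are dual. When $N$ is polynomial in $d$, the algorithm of \cite{New} is faster. When $\log N\geq\log^3d$, our exponent is of smaller order. For instance, if $N=2^{d^\gamma}$ with $0<\gamma<1$, it is $O(\log\log N)$ instead of $O(\sqrt{\log N/\log\log N})$.

\subsection{Optimality of the exponent}

ETH \cite{IP} states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT with $m$ variables in time $O(2^{\delta m})$.

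\begin{theorem}
\label{tLow}
Under ETH, there is $\epsilon>0$ such that no deterministic algorithm decides whether a free partition exists in time $O(N^{\epsilon\log n/\log\log n})$, even on Boolean lattices.
\end{theorem}

That ETH excludes a polynomial test is the theorem of \cite{KKW}. We need a bound in terms of $n$ rather than $N$, so we include a short reduction. We claim no novelty for it beyond this choice of parameter.

\section{U-curve property}
\label{sU}

Let $f:\I\to\mathbb R$ be a cost, such as the estimated error of each model. An algorithm learns about $f$ only by evaluating it.

\begin{definition}
The cost $f$ is \emph{U-shaped} if, whenever $\pi\prec\pi'\prec\pi''$,
\[
f(\pi'')<f(\pi')\quad\text{implies}\quad f(\pi')<f(\pi).
\]
\end{definition}

Along a chain, a U-shaped cost first decreases strictly and afterwards never decreases. For costs without ties, this is the strong U-curve property of \cite{MSB}.

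The \emph{border} of a down-set $\D\subseteq\I$ consists of the maximal elements of $\D$ and the minimal elements of $\I\setminus\D$. Let
\[
\D_f=\{\pi\in\I: f(\pi')<f(\pi)\text{ for some upper cover }\pi'\text{ of }\pi\}
\]
be the set of models that are improved by one further simplification.

\begin{proposition}
\label{pBorder}
Let $f$ be U-shaped.
\begin{itemize}
\item[(i)] $\D_f$ is a down-set, and some minimal element of $\I\setminus\D_f$ minimizes $f$. We denote by $\beta(f)$ the size of the border of $\D_f$.
\item[(ii)] Suppose that an algorithm returns a minimizer of every U-shaped cost with probability at least $p$. When run on $f$, it evaluates or returns each border element with probability at least $p$. Hence, it makes at least $p\beta(f)-1$ evaluations in expectation.
\end{itemize}
\end{proposition}

The bound in (ii) holds for each cost separately, even for an algorithm tuned to that cost. The border may be small or large. If the cost decreases exactly as long as the model contains a target model $\pi^\star$, so that $\D_f=\{\pi:\pi\preceq\pi^\star\}$, then $\beta(f)\leq n^2$. If the cost depends only on the number of blocks, then the border contains a whole level of the lattice.

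\section{An instance-optimal U-curve algorithm}
\label{sAlg}

Algorithm \ref{alg} finds the border of a down-set from membership queries. A partition may have exponentially many lower covers, so the algorithm never exhausts them: it moves only to free ones.

\begin{algorithm}[ht]
\caption{Border of a down-set $\D\subseteq\I$.}
\label{alg}
\begin{algorithmic}[1]
\STATE $A\gets\emptyset$, $B\gets\emptyset$
\WHILE{the emptiness test returns a free partition $\pi$}
\WHILE{$\pi\notin\D$ and some lower cover $\pi'$ of $\pi$ is free}
\STATE $\pi\gets\pi'$
\ENDWHILE
\IF{$\pi\notin\D$}
\STATE $B\gets B\cup\{\pi\}$
\ELSE
\FOR{each pair $e\preceq\sigma_1$}
\IF{$\pi\vee e\in\D$}
\STATE $\pi\gets\pi\vee e$
\ENDIF
\ENDFOR
\STATE $A\gets A\cup\{\pi\}$
\ENDIF
\ENDWHILE
\RETURN $A,B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{tSearch}
If the border of $\D$ has size $\beta$, then Algorithm \ref{alg} finds it with at most $n^2\beta$ membership queries, in time $(n+\beta)^{O(\log n)}$ and space polynomial in $n+\beta$. Applied to $\D_f$, it minimizes any U-shaped cost $f$ with at most $n^4\beta(f)$ evaluations.
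\end{theorem}

By Proposition \ref{pBorder}, no other order of visiting the models saves more than a factor $O(n^4)$ on any cost. For feature selection, Theorem \ref{tBool} gives more: whenever $2^{o(d)}$ evaluations suffice for some correct algorithm, time $2^{o(d)}$ suffices for this one. The running time is also close to optimal.

\begin{corollary}
\label{cLow}
Under ETH, no deterministic algorithm minimizes all U-shaped costs in time $(n+\beta(f))^{o(\log n/\log\log n)}$, even on Boolean lattices.
\end{corollary}

\begin{remark}
\label{rFit}
Theorem \ref{tSearch} is also useful when no U-curve property holds. For every sample and every threshold, the models whose least empirical error is at most the threshold form a down-set. The algorithm lists all inclusion-minimal models in this set, and hence finds one of least VC dimension.
\end{remark}

The generic algorithm of \cite{MSB} assumes only the weak U-curve property. It discards every model comparable with one of the local minima found so far, which form an antichain, and it discards some other models one at a time. Its emptiness test is covered as well.

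\begin{corollary}
\label{cWeak}
Given an antichain $Z\subseteq\I$ and a set $F\subseteq\I$, one can find a partition in $\I\setminus F$ that is incomparable with every member of $Z$, or decide that none exists, in time $(n+|Z|+|F|)^{O(\log n)}$ and polynomial space.
\end{corollary}

\section{Discussion}
\label{sDisc}

\subsection{Main results and contributions}

A saving in the number of trained models can be turned into a saving in computation, in the Partition Lattice as well as in the Boolean lattice. The price is an exponent $O(\log n)$, and almost all of it is unavoidable under ETH. The lattice is never stored, and the memory is polynomial in the number of evaluations that the cost itself forces.

The results have two limitations. First, the constants in the exponent are large, so the test is a complexity bound rather than a practical routine. Second, the U-shape is a hypothesis on the cost, which a validation error need not satisfy. Theorems \ref{tMain} to \ref{tLow}, Remark \ref{rFit} and Corollary \ref{cWeak} do not use it.

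\subsection{Perspectives for future research}

A factor $\log\log n$ separates Theorems \ref{tMain} and \ref{tLow}. We also do not know whether the bound of \cite{New}, which is better for short lists, extends to $\Pi_n$. Finally, when parameters may be shared only along the edges of a graph, the Learning Space is the lattice of partitions into connected blocks. A repair may leave that lattice, so its emptiness test requires another idea.

\appendix
\section{Proof of results}

The proof of Theorem \ref{tBool} is independent of the others and shows the main argument in its simplest form, so it may be read first. We use two observations throughout. A partition above a free one is below no member of $A$, and a partition below a free one is above no member of $B$. Also, two distinct lower covers of $\pi$ have join $\pi$, so
\begin{equation}
\label{eCover}
\text{if $\pi$ is free, each $a\in A$ is above at most one lower cover of $\pi$.}
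\end{equation}

\begin{proof}[Proof of Proposition \ref{pCand}]
\emph{Step 1: a path of extremal partitions.} Let $\mu_0$ be the partition with one block. For $j=1,\dots,n-1$, let $\mu_j$ be minimal among the partitions $\mu$ that satisfy $U_j\preceq\mu\preceq\mu_{j-1}$ and are above some free partition. Such partitions exist, since $\mu_{j-1}$ is one. By minimality, and trivially for $j=0$,
\begin{equation}
\label{eMin}
\pi\vee U_j=\mu_j\qquad\text{for every free }\pi\preceq\mu_j.
\end{equation}
Among the free partitions below $\mu_j$, let $\pi_j$ maximize the sum of the squares of the block sizes. By \eqref{eMin}, the blocks of $\mu_j$ are the blocks of $\pi_j$ that are disjoint from $U_j$, together with the union of the remaining ones.

In Steps 2 to 5 we fix $j$ and write $\pi=\pi_j$. A \emph{cut} is a nonempty set that is disjoint from $U_j$ and is a proper subset of a block of $\pi$. A \emph{gap} is a pair in $U_j$ that $\pi$ separates.

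\smallskip
\emph{Step 2: cuts.} Let $S$ be a cut. Then $\mu_j$ crosses $S$, while $\pi^S\vee U_j$ does not. By \eqref{eMin}, $\pi^S$ is not free, so there is $a_S\in A$ with
\[
\pi^S\preceq a_S.
\]
Suppose that a block of $\pi$ has $k\geq1$ elements outside $U_j$. The nonempty subsets of $k-1$ fixed elements among them are cuts, and they give distinct lower covers of $\pi$. By \eqref{eCover}, $2^{k-1}-1\leq|A|$. Therefore,
\begin{equation}
\label{eSmall}
\text{each block of $\pi_j$ has at most $\ell$ elements outside $U_j$.}
\end{equation}

\smallskip
\emph{Step 3: gaps.} We claim that for each gap $x$ there is a repair $c_x\preceq\pi$ such that $c_x\vee x$ is above a member of $B$.

Write $x=\{s,t\}$, with $s$ and $t$ in blocks $P$ and $Q$ of $\pi$, and $|P|\geq|Q|$. Let $\pi'$ be obtained from $\pi$ by moving $t$ into $P$. Both $\pi'$ and $\pi\vee x$ are below $\mu_j$ and have a greater sum of squares than $\pi$, so neither is free. In particular, $b\preceq\pi\vee x$ for some $b\in B$. There are two cases for $\pi'$.

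Suppose that $b'\preceq\pi'$ for some $b'\in B$, and take $c_x=c(b',\{t\},s,t)$. A pair that is merged by $b'$ and avoids $t$ is merged by $\pi$. Any other element that $b'$ merges with $t$ lies in $P$, so $\pi$ merges it with $s$. Hence $c_x\preceq\pi$.

Suppose instead that $\pi'\preceq a$ for some $a\in A$. Since $\pi\not\preceq a$, the set $Q\setminus\{t\}$ is nonempty, and the block $D_0$ of $a$ that contains it is disjoint from $P\cup\{t\}$. Let $D=D_0\cup\{t\}$ and $c_x=c(b,D,s,t)$. Then $D\cap(P\cup Q)=Q$, and every other block of $\pi$ lies inside or outside $D$. Consider a pair merged by $b$, and hence by $\pi\vee x$. If it lies on one side of $D$, then $\pi$ merges it. Otherwise it is $\{u,v\}$ with $u\in P$ and $v\in Q$, and $\pi$ is above both $\{s,u\}$ and $\{t,v\}$. Hence $c_x\preceq\pi$.

In both cases, \eqref{eRepair} completes the claim. Now, if $c_x$ does not cross a cut $S$, then $c_x\preceq\pi^S\preceq a_S$. If $a_S$ also merged $x$, it would be above a member of $B$, against consistency. Thus, for every gap $x$ and every cut $S$,
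\begin{equation}
\label{eKey}
c_x\text{ crosses }S\qquad\text{or}\qquad a_S\text{ separates }x.
\end{equation}
If cuts and gaps both exist, apply the minimax theorem to the matrix whose $(x,S)$ entry indicates that $c_x$ crosses $S$. By \eqref{eKey}, at least one of the following holds.
\begin{itemize}
\item[(I)] There is a random gap $x$ with $\mathbb P(c_x\text{ crosses }S)\geq1/2$ for every cut $S$.
\item[(II)] There is a random cut $S$ with $\mathbb P(a_S\text{ separates }x)\geq1/2$ for every gap $x$.
\end{itemize}

\smallskip
\emph{Step 4: the first alternative.} Call $j$ \emph{short} if $\mu_j=\kappa\vee U_j$ for a join $\kappa$ of at most $r$ repairs. We show that $j$ is short if (I) holds or if there are no cuts.

For $\kappa\preceq\pi$, let $g(\kappa)$ be the number of blocks of $\kappa$ that are cuts. Start from the partition into singletons. If $g(\kappa)>0$, then by (I) some $c_x$ crosses at least half of these blocks. A block of $\kappa\vee c_x$ that is a cut is a union of blocks of $\kappa$ that are cuts: either a single one not crossed by $c_x$, or at least two crossed ones. Therefore $g(\kappa\vee c_x)\leq\frac34g(\kappa)$.

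Since $(3/4)^rn<1$, we reach $g(\kappa)=0$ with at most $r$ repairs. At that point $\kappa$ and $\pi$ have the same blocks disjoint from $U_j$, so $\kappa\vee U_j=\pi\vee U_j=\mu_j$.

\smallskip
\emph{Step 5: the second alternative.} We show that, if (II) holds, then $\pi$ is obtained from $\mu_j$ by a vote as in (c).

Let $W$ be the block of $\mu_j$ that contains $U_j$, and let $E=\{v:\mathbb P(v\in S)>1/8\}$. By \eqref{eSmall}, every cut has at most $\ell$ elements, so $|E|\leq8\ell$. Take distinct $u\in U_j$ and $v\in W\setminus E$. If $\pi$ merges them, then so does $a_S$ unless $v\in S$, and
\[
\mathbb P(a_S\text{ separates }u,v)\leq1/8.
\]
If $\pi$ separates them, choose $s\in U_j$ in the block of $v$. Then $\{s,u\}$ is a gap, and $s$ and $v$ share a block of $a_S$ unless $v\in S$. Hence
\[
\mathbb P(a_S\text{ separates }u,v)\geq1/2-1/8=3/8.
\]

Draw $r$ independent copies of $a_S$. By Hoeffding's inequality, the vote with threshold $r/4$ is wrong about a given pair with probability at most $e^{-r/32}\leq n^{-2}$. There are fewer than $n^2$ pairs, so some draw is right about all of them. For each $v\in E\cap W$, add one pair joining $v$ to an element of $U_j$ in its block of $\pi$. The join described in (c) is then $\pi$.

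\smallskip
\emph{Step 6: conclusion.} The index $0$ is short. If $n-1$ is short, then $\mu_{n-1}$ is a candidate of kind (a), because $U_{n-1}$ is a singleton. It equals $\pi_{n-1}$ by \eqref{eMin}, so it is free.

Otherwise, let $j\geq1$ be the first index that is not short. Applying \eqref{eMin} to $\pi_j$ at both $j$ and $j-1$ gives $\mu_j\vee U_{j-1}=\mu_{j-1}$. So either $\mu_j=\mu_{j-1}$, or $\mu_j=\mu_{j-1}^K$, where $K$ is the block of $\mu_j$ that contains the element $j$. In the latter case $K$ is disjoint from $U_j$, so it is a block of $\pi_j$, and $|K|\leq\ell$ by \eqref{eSmall}. Since $j-1$ is short, $\mu_j$ is a candidate of kind (b) in both cases.

If there are no gaps at $j$, then $\mu_j=\pi_j$ is free. If there are gaps, then Step 4 shows that cuts exist and that (I) fails. Hence (II) holds and, by Step 5, $\pi_j$ is a candidate of kind (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tMain}]
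Treat each block of $\sigma_0$ as one element, and add to $B$ all pairs separated by $\sigma_1$. The lists remain consistent, because every member of $A$ is below $\sigma_1$. The free partitions are unchanged, and $N$ grows by at most $n^2$. The case of a single element is trivial, so we may assume that $\I=\Pi_n$.

A candidate is specified by $O(r)$ choices from lists of size polynomial in $N$, and by $O(\ell)$ elements of $V$. The number of specifications is thus
\[
N^{O(r)}\,n^{O(\ell)}=2^{O(\log N\log n)}.
\]
They can be generated one at a time, and each candidate can be built and checked in polynomial time. Correctness follows from Proposition \ref{pCand}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tBool}]
Identify $\I$ with the subsets of $[d]=\{1,\dots,d\}$, ordered by inclusion. In this proof, let $\ell=\min\{d,\lceil\log_2N\rceil\}$ and $r=\lceil\log_2(d/\ell)\rceil$.

Suppose that a free set exists, and let $T^\star$ be the one whose indicator vector is lexicographically least. For $0\leq j\leq d$, put $Y_j=T^\star\cap[j]$. Let $T_j$ be a maximal free set with $T_j\cap[j]=Y_j$, and put $X_j=[d]\setminus([j]\cup T_j)$.

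For $y\in Y_j$, the set $T_j\setminus\{y\}$ precedes $T^\star$, so it is contained in some $a_y\in A$. For $x\in X_j$, the set $T_j\cup\{x\}$ contains some $b_x\in B$. Note that
\[
b_x\cap[j]\subseteq Y_j,\qquad [d]\setminus([j]\cup a_y)\subseteq X_j.
\]
Since $b_x\not\subseteq a_y$, we have $y\in b_x$ or $x\notin a_y$. Hence, for any nonempty $X\subseteq X_j$ and $Y\subseteq Y_j$, one of these two relations holds on at least half of $X\times Y$. So some $b_x$ contains at least half of $Y$, or some $a_y$ omits at least half of $X$. Start from $X_j$ and $Y_j$, and remove such halves until one of the two sets has at most $\ell$ elements. This shows that one of the following holds.
\begin{itemize}
\item[(i)] $Y_j$ is a union of at most $r$ sets $b\cap[j]$, with $b\in B$, and at most $\ell$ elements.
\item[(ii)] $X_j$ is a union of at most $r$ sets $[d]\setminus([j]\cup a)$, with $a\in A$, and at most $\ell$ elements.
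\end{itemize}

Statement (i) holds for $j=0$. If it holds for $j=d$, it describes $T^\star$. Otherwise, at the first $j$ where it fails, (i) describes $Y_{j-1}$ and (ii) describes $X_j$. These two sets, and one bit telling whether $j\in T_j$, determine $T_j$. It therefore suffices to check $O\big(d\,N^{2r}(ed/\ell)^{2\ell}\big)$ descriptions, which is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tLow}]
Take a 3-CNF formula with $m$ variables and at most $8m^3$ clauses. Choose a prime $q$ with $8m^3<q\leq16m^3$, and label the clauses by distinct elements $c\in\mathbb F_q$. Split the variables into $k=\lceil m/s\rceil$ groups of size $s=\lceil m^{1/3}\rceil$, padding the last group. Let $t=\lceil s/\log_2q\rceil$, and assign to the strings $z\in\{0,1\}^s$ distinct polynomials $p_z$ over $\mathbb F_q$ of degree less than $t$.

The features are the $d=k2^s$ pairs $(i,z)$, read as assignments to group $i$. For each clause $c$ and each $h\in\mathbb F_q^k$, put in $A$ the set
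\[
a_{c,h}=\{(i,z):(i,z)\text{ makes no literal of $c$ true, and }p_z(c)=h_i\}.
\]
A \emph{conflict} is a pair of distinct features $(i,z),(i,z')$ of the same group. A set $T$ \emph{handles} $c$ if it contains a feature that makes a literal of $c$ true, or a conflict with $p_z(c)\neq p_{z'}(c)$. Then $T$ is contained in no member of $A$ exactly when it handles every clause. Let $B$ consist of the sets of size at most $2t$ that contain a conflict and handle every clause. The lists are consistent.

A conflict handles all but at most $t-1$ clauses, and a clause handled by $T$ is handled by at most two of its elements. So a set that contains a conflict and handles every clause contains a member of $B$. The free sets are therefore the sets without conflicts that handle every clause. One exists if and only if the formula is satisfiable.

We have $\log n=\Theta(m^{1/3})$, $|A|\leq q^{k+1}$ and $|B|\leq(d+1)^{2t}$. Thus both $N$ and the time of the construction are $2^{O(m^{2/3}\log m)}$. A test with exponent $\epsilon\log n/\log\log n$ would decide satisfiability in time $2^{O(\epsilon m)+o(m)}$, which contradicts ETH when $\epsilon$ is small.
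\end{proof}

\begin{proof}[Proof of Proposition \ref{pBorder}]
Let $\pi\prec\pi'$ with $\pi'\in\D_f$. Take a chain of covers from $\pi$ to $\pi'$, followed by an upper cover of $\pi'$ with smaller cost. Applying the definition backwards along this chain shows that the cost decreases at every step. So $\D_f$ is a down-set, and $f$ is strictly decreasing on it. On its complement, $f$ is non-decreasing. No minimizer belongs to $\D_f$, and (i) follows.

Let $z$ be a border element. Everything strictly below $z$ is in $\D_f$, and nothing strictly above $z$ is. Define $f_z$ by lowering $f(z)$ below all values of $f$. We check that $f_z$ is U-shaped. Suppose that $\pi\prec\pi'\prec\pi''$ and $f_z(\pi'')<f_z(\pi')$. Then $\pi'\neq z$. Moreover $\pi'\in\D_f$, because either $\pi''=z$ or $f(\pi'')<f(\pi')$. Hence $\pi\neq z$, and $f_z(\pi')=f(\pi')<f(\pi)=f_z(\pi)$.

On $f_z$, the algorithm returns $z$ with probability at least $p$. With the same random bits, its runs on $f$ and on $f_z$ coincide until $z$ is evaluated. This proves the first assertion of (ii), and summing over $z$ proves the second.
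\end{proof}

\begin{proof}[Proof of Theorem \ref{tSearch}]
We show by induction that $A$ consists of maximal elements of $\D$, and $B$ of minimal elements of $\I\setminus\D$. In particular, the lists are always consistent.

When the inner while loop stops, $\pi$ is free. If $\pi\notin\D$, then each of its lower covers is below a member of $A$, and so belongs to $\D$. Hence $\pi$ is a new minimal element of $\I\setminus\D$. If $\pi\in\D$, then the scan ends at a maximal element of $\D$, because a pair that was rejected would be rejected again later. This element is new, since it is above a free partition.

Each round thus adds one border element. A border element that is not yet listed is free, so there are exactly $\beta$ rounds. Each makes at most $n+\binom n2\leq n^2$ queries. By \eqref{eCover}, a free lower cover is found, or shown not to exist, after inspecting at most $|A|+1$ lower covers. The bounds on time and space now follow from Theorem \ref{tMain}.

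A membership query for $\D_f$ takes at most $1+\binom n2\leq n^2$ evaluations. At the end, all members of $B$ have been evaluated, and the best of them minimizes $f$ by Proposition \ref{pBorder}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cLow}]
Suppose that such an algorithm exists, and let $A,B$ be consistent. If $\sigma_1\in A$, nothing is free. Otherwise, let $f(\pi)$ be the number of blocks of $\pi$ if $\pi$ is below a member of $A$, and zero if it is not. This cost is U-shaped, and $\D_f$ is the down-set generated by $A$.

Run the algorithm on $f$ for $N^{(\epsilon/2)\log n/\log\log n}$ steps, with $\epsilon$ as in Theorem \ref{tLow} and $n$ large. If nothing is free, then the border is contained in $A\cup B$, so the run ends within this limit. Hence, if it does not end, a free partition exists. If it ends, it has evaluated or returned every border element, by Proposition \ref{pBorder} with $p=1$. A minimal free partition is a border element, so it suffices to check those partitions. This decides emptiness faster than Theorem \ref{tLow} allows.
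\end{proof}

\begin{proof}[Proof of Corollary \ref{cWeak}]
Let $A=Z$, and let $B$ consist of the upper covers of the members of $Z$. These lists are consistent because $Z$ is an antichain, and the free partitions are those incomparable with all of $Z$. If the test returns one, scan the pairs once to enlarge it to a maximal free partition $\pi$. If $\pi\notin F$, return it. Otherwise add $\pi$ to $B$ and repeat. This keeps the lists consistent and removes no free partition other than $\pi$, so at most $|F|+1$ tests are needed.
\end{proof}

\end{document}
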